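# A short proof that cautious chains for H-colouring mix slowly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a connected graph $H$ which either has a loop but is not a complete graph with all loops present, or is bipartite but not complete bipartite. Cooper, Dyer and Frieze proved that, for every sufficiently large $r$, there are $r$-regular graphs on which any Markov chain for sampling uniform $H$-colourings takes exponential time to mix, provided each step recolours only a sufficiently small fraction of the vertices. We give a short, self-contained proof of this theorem, with explicit constants. One argument serves for all such $H$. It follows the number of times that a single colour appears on one side of a bipartite graph.

## 1 Introduction

Let $H=(W,F)$ be a graph on $h$ vertices, with loops allowed, and let $G=(V,E)$ be a simple graph on $n$ vertices. An *$H$-colouring* of $G$ is a map $c:V\to W$ which sends edges to edges. The elements of $W$ are called *colours*, and $\Omega$ denotes the set of $H$-colourings of $G$. Proper colourings arise when $H$ is a loopless complete graph, and independent sets when $H$ is an edge with one looped end.

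The usual way to sample from $\Omega$ is to run a Markov chain which alters few colours at a time. Dyer, Frieze and Jerrum [5] showed that this can take exponential time for independent sets in bounded-degree graphs. Cooper, Dyer and Frieze [4] extended the conclusion to general $H$, and it is their theorem that we reprove. Later slow-mixing results concern independent sets in bipartite expanders [9], weighted $H$-colourings of tori [3], and proper colourings in which the number of colours grows with $n$ [2]. Complexity-theoretic evidence against samplers of any kind is given in [10].

A chain is *$d$-cautious* if no transition changes the colours of more than $d$ vertices. Its *mixing time* $\tau$ is the least $t$ such that, from every initial state, the distribution at time $t$ is within variation distance $\frac14$ of the stationary one. We put $\tau=\infty$ if there is no such $t$.

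When $H$ and $G$ are bipartite, with classes $W_1,W_2$ and $V_1,V_2$, there is a trivial obstruction to mixing, since the classes can be matched up in two ways. As in [4], we discount it by working separately on the two sets

$$\Omega_i=\{c\in\Omega:\ c(V_1)\subseteq W_i,\ c(V_2)\subseteq W_{3-i}\}\qquad(i=1,2).$$

A chain which is ergodic on each of them is called *semi-ergodic*.

**Theorem 1** *Let $H$ be a connected graph on $h\ge2$ vertices such that either*

*(a) $H$ has a loop, but is not a complete graph with all loops present, or*

*(b) $H$ is bipartite, but is not complete bipartite.*

*Put*

$$\xi=\frac1{50h^3},\qquad \zeta=e^{1/(9h)},\qquad r_0=1000h^6 .$$

*Let $r\ge r_0$, and let $n$ be sufficiently large in terms of $h$ and $r$, with $rn$ even in case (a) and $n$ even in case (b). Then there is an $n$-vertex $r$-regular simple graph $G$, bipartite if $n$ is even, with the following property. Every $\xi n$-cautious Markov chain with uniform stationary distribution, on $\Omega$ in case (a) and on either $\Omega_1$ or $\Omega_2$ in case (b), has mixing time at least $\zeta^n$.*

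This contains Theorem 1 of [4], which is stated for ergodic and semi-ergodic chains with unspecified constants. The parity conditions are needed for an $r$-regular graph, or an $r$-regular bipartite graph, to exist. Reversibility is not assumed, and the threshold $\frac14$ in the definition of $\tau$ may be replaced by any positive constant below $\frac12$.

The proof in [4] traps the chain among colourings which are spread almost evenly over a maximal clique or a maximal complete bipartite subgraph of $H$. It has three cases, according to the structure of $H$. It uses two models of random regular graph, a bound on the independence number from [7], concentration estimates and a hierarchy of three small constants.

We keep from [4] the plan of finding a bottleneck in a graph whose large sets are joined by edges, but we cut the state space in a different place. Take two non-adjacent colours. They cannot both be frequent on opposite sides of the graph, so one of them is frequent on its side in at most half of the colourings. We show that this colour, once frequent, stays frequent for an exponentially long time. The hypothesis on $H$ is used only to supply the two colours and an edge at each, and the case analysis disappears. So does the need to control the proportions of the other colours.

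This choice of cut is, as far as we know, new, while the tools used to estimate it are not. That the frequent colours on a bipartite expander form a complete bipartite pattern is implicit in [4]. It is used by Engbers and Galvin [6] and stated explicitly by Galanis, Goldberg and Stewart [8, proof of Lemma 10]. The closest estimate to ours is [8, Lemma 12], where the loss of one colour from a pattern outweighs the freedom of a few exceptional vertices. Those authors note that slow mixing follows when several patterns contribute non-negligibly to the partition function. We need no such condition, because we compare the boundary with the set it encloses and never estimate $|\Omega|$. Our weighting of colours is the standard exponential-moment device, applied to $H$-colourings in [6], and our graph is a random lift of $K_{r,r}$ in the sense of [1].

Section 2 contains the whole proof, which relies on none of these results.

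## 2 Proof of Theorem 1

We find a set $A$, containing at most half of the states, which a cautious chain can leave only from an exponentially smaller subset $B$. In $A$ a certain colour is frequent, and in $B$ it is only just frequent. The set $B$ is small because its colourings make almost no use of a colour which is available to them.

Let $\Omega^*$ be the state space. By renaming $W_1$ and $W_2$ if necessary, we may take $\Omega^*=\Omega_1$ in case (b). In case (a) we have $\Omega^*=\Omega$, and we set $W_1=W_2=W$. In both cases there are *non-adjacent* colours $x_1\in W_1$ and $x_2\in W_2$, possibly equal. Since $H$ is connected and $h\geq 2$, each $x_i$ has a neighbour in $W_{3-i}$.

Write $n=2m+p$, where $r$ divides $m$ and $2r\le p<4r$, and put $k=\lceil\xi n\rceil$. For large $n$,

$$\frac m{25h^3}\le k\le\frac m{24h^3}. \tag{1}$$

We will construct $G$ and sets $B\subseteq A\subseteq\Omega^*$ such that every $k$-cautious step out of $A$ starts in $B$, and

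$$0<|A|\le\tfrac12|\Omega^*|,\qquad \frac{|B|}{|A|}\le e^{-m/(4h)}. \tag{2}$$

This suffices, by the usual conductance argument (compare [4, 5]). Start the chain $(X_t)$ uniformly on $A$. Its transition matrix is doubly stochastic, so no state has probability more than $1/|A|$ at any time. To leave $A$ the chain must first be in $B$, and hence

$$\mathbf{Pr}(X_t\notin A)\le\sum_{j=0}^{t-1}\mathbf{Pr}(X_j\in B)\le t\,|B|/|A| .$$

If $\tau$ is finite, the left side is at least $\frac12-\frac14$ at $t=\tau$. Thus $\tau\ge\frac14e^{m/(4h)}$, which exceeds $\zeta^n$ for large $n$ because $m>n/2-2r$.

### The graph

Let $G_0$ be a simple $r$-regular bipartite graph, with sides $U_1,U_2$ of size $m$, which has the following property. Its existence is checked at the end of the proof.

**P** Any $k$ vertices of $U_1$ and any $k$ vertices of $U_2$ are joined by at least one edge.

To reach exactly $n$ vertices, let $G$ be the disjoint union of $G_0$ and an $r$-regular graph on $p$ vertices. For even $n$, take two copies of $\mathbb Z_{p/2}$ and join each $i$ in the first to $i+1,\dots,i+r$ in the second. Then $G$ is bipartite, and we choose its classes with $U_i\subseteq V_i$. For odd $n$ we are in case (a) with $r$ even, and we join each $i\in\mathbb Z_p$ to $i\pm1,\dots,i\pm r/2$.

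Every colouring of $G_0$ with $c(U_i)\subseteq W_i$ for $i=1,2$ has the same number of extensions to a member of $\Omega^*$. This number is positive, since the extra vertices can be mapped onto an edge or a loop of $H$. Our sets $A$ and $B$ will depend only on the colours in $G_0$, so this factor cancels in (2). From now on we count only these colourings of $G_0$.

### The bottleneck

Call a colour *frequent* on $U_i$ if it appears there at least $k$ times. By P, every colour frequent on $U_1$ is adjacent in $H$ to every colour frequent on $U_2$. Hence the events "$x_1$ is frequent on $U_1$" and "$x_2$ is frequent on $U_2$" are disjoint, and one of them contains at most half of the colourings. By symmetry, suppose it is the first. Write $x=x_1$ and $f(c)=|c^{-1}(x)\cap U_1|$, and let

$$A=\{c:\ f(c)\ge k\},\qquad B=\{c:\ k\le f(c)<2k\}.$$

A $k$-cautious step changes $f$ by at most $k$, so it can leave $A$ only from $B$. It remains to estimate $|A|$ and $|B|$.

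Call $(S,T)$ a *pattern* if $x\in S\subseteq W_1$, $\emptyset\ne T\subseteq W_2$, and every colour in $S$ is adjacent to every colour in $T$. Patterns exist because $x$ has a neighbour in $W_2$. Let $M$ be the largest value of $|S||T|$ over all patterns.

Take a pattern attaining $M$. Give colour $x$ to $k$ fixed vertices of $U_1$, colour the rest of $U_1$ freely from $S$, and colour $U_2$ freely from $T$. All these colourings lie in $A$, so

$$|A|\ge|S|^{m-k}|T|^m\ge h^{-k}M^m. \tag{3}$$

Now let $c\in B$, and let $S$ and $T$ be its sets of frequent colours on $U_1$ and $U_2$. Then $x\in S$, and $T\neq\emptyset$ because $m\ge hk$. So $(S,T)$ is a pattern. There are at most $4^h$ patterns. We fix one, with $s=|S|$ and $t=|T|$, and count the $c\in B$ which give rise to it.

Given any map $U_1\cup U_2\to W$, call a vertex *exceptional* if it lies in $U_1$ and its colour is not in $S\setminus\{x\}$, or it lies in $U_2$ and its colour is not in $T$. Give the map weight $\delta^{\,j}$, where $j$ is its number of exceptional vertices and $\delta=(2h)^{-2}$.

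Each colouring being counted uses $x$ fewer than $2k$ times on $U_1$, and has at most $h-1$ infrequent colours on each side. It therefore has at most $2k+2(h-1)k=2hk$ exceptional vertices, and weight at least $(2h)^{-4hk}$.

On the other hand, the total weight of *all* maps factorises over the vertices. With $u=h\delta=1/(4h)$, it is at most $\big((s-1+u)(t+u)\big)^m$. Since $t\ge1$ and $s\le h$,

$$(s-1+u)(t+u)\le(s-1+u)(1+u)\,t=(s-1+su+u^2)\,t\le\big(s-\tfrac12\big)t\le\Big(1-\frac1{2h}\Big)M .$$

Dividing the total weight by the least weight, and summing over patterns, gives

$$|B|\le4^h(2h)^{4hk}e^{-m/(2h)}M^m. \tag{4}$$

Both $4^h$ and $h^k$ are at most $(2h)^{hk}$, and $2h\le e^h$. So (3), (4) and the upper bound in (1) yield

$$\frac{|B|}{|A|}\le\exp\Big(6h^2k-\frac m{2h}\Big)\le e^{-m/(4h)},$$

which proves (2).

**Proof of property P:** Divide each of $U_1,U_2$ into $r$ blocks of size $q=m/r$. Between each block of $U_1$ and each block of $U_2$, independently, place a uniformly random perfect matching. The resulting graph is always simple and $r$-regular.

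Fix $k$-sets $Y\subseteq U_1$ and $Z\subseteq U_2$, meeting the blocks in $a_1,\dots,a_r$ and $b_1,\dots,b_r$ vertices respectively. The matching between blocks $i$ and $j$ contains no edge from $Y$ to $Z$ with probability

$$\binom{q-b_j}{a_i}\Big/\binom q{a_i}\le(1-b_j/q)^{a_i}\le e^{-a_ib_j/q}.$$

Multiplying over $i$ and $j$, the probability that no edge joins $Y$ to $Z$ is at most $e^{-k^2/q}$. By the lower bound in (1), $k^2/q=rk^2/m\ge rm/(625h^6)\ge1.6\,m$. There are at most $4^m$ pairs $(Y,Z)$, so

$$\mathbf{Pr}(\neg\mathrm P)\le4^me^{-1.6m}<1 .$$

Hence $G_0$ exists, and Theorem 1 follows. $\square$

Neither Theorem 1 nor its original in [4] requires $G$ to be connected, but for even $n$ this can be arranged. Build $G$ as above with degree $r-2$, for which the last estimate still has room to spare. Its bipartite complement has $N=n/2$ vertices on each side and minimum degree greater than $N/2$. Every such bipartite graph has a Hamilton cycle [11], and we add one to $G$. The result is connected, bipartite and $r$-regular, and it satisfies P on its two full sides with $k+2r$ in place of $k$. The bottleneck argument used only P and the inequalities $\xi n\le k\le m/(24h^3)$. For large $n$ it therefore applies directly to this graph, with $m=n/2$ and the new value of $k$.
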